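# The effective size of a reweighted sample: independent points and diffusion paths on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much Monte Carlo error can be removed by reweighting a sample whose target law is known, when one set of weights must serve a whole class of uniformly bounded observables. For $N$ independent points, the minimax mean square error, in the worst case over the law, is $\Delta(N)^2/N^2$ up to universal constants, where $\Delta$ is the hereditary vector discrepancy of the suitably normalized class. It is attained by unbiased weights lying between $1/(2N)$ and $3/(2N)$.

We then consider a smooth elliptic diffusion of known law on the torus of dimension $d\ge3$, observed at $N$ equally spaced times, at most one unit apart, up to time $T\ge1$. For targets with density bounded above and below, the same upper bound holds with positive weights and with $N$ replaced by $\min(N,T^{d/(d-2)})$, whereas the usual effective sample size is of order $T$. For bounded and for Hölder observables, the resulting rates are optimal among all estimators. In dimension three, when $N\ge T^3$, they are $T^{-3}$ for bounded observables and $T^{-5}$ for Lipschitz ones. No logarithmic factor is lost. The weights come from a minimax argument, and no efficient algorithm is claimed.

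*Key words and phrases.* Variance reduction, reweighting, effective sample size, hereditary discrepancy, paving.

## 1. Introduction

### 1.1. The framework

Let $\mu$ be a known probability measure on a measurable space $E$ whose singletons are measurable. We observe pairs $(X_i,Y_i)_{1\le i\le N}$. Given $\mathbf X=(X_1,\dots,X_N)$, the $Y_i$ are independent with laws $Q(X_i,\cdot)$, for some kernel $Q$. To estimate $\iint\phi(x,y)Q(x,dy)\mu(dx)$, Rousset, Xu and Zitt [RXZ] use

$$\Phi_W=\sum_{i=1}^Nw_i(\mathbf X)\,\phi(X_i,Y_i),$$

where the weights do not depend on $\phi$ and lie in the simplex $\{w_i\ge0,\ \sum_iw_i=1\}$.

They analyse two choices of weights for independent one-dimensional Gaussian $X_i$, and leave higher dimensions open. In their physical example, they subsample a trajectory to make it nearly independent. This raises two questions. What is the smallest error that reweighting can reach on a given class of observables? How much does correlation cost once the sample may be reweighted?

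**Assumption 1.1** (The observables). *$\mathcal D$ is a set of measurable functions from $E$ to $[-1,1]$ that contains the constant $1$.*

This assumption is in force throughout. We call $\mathcal D$ *normalized* if moreover $f(x)-f(x')\ge1/2$ for some $f\in\mathcal D$ and $x,x'\in E$. A uniformly bounded class containing a nonconstant function can always be normalized by subtracting constants, rescaling once and adding the function $1$. For weights that sum to one, only the rescaling affects the error.

For correlated samples we take $E=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the distance $|x-y|_\infty$ induced by the supremum norm.

**Assumption 1.2** (The dynamics). *There are $\beta\in(0,d)$ and $L\ge1$ with the following properties. The Lebesgue density of $\mu$ lies in $[L^{-1},L]$. The process $(Z_t)_{t\ge0}$ is Markov on $\mathbb T^d$, with measurable transition densities $p_t$ satisfying the Chapman–Kolmogorov equation. For $0<t\le1$,*

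$$p_t(x,y)\le Lt^{-d/\beta}\ \text{ for all }x,y,\qquad p_t(x,y)\ge L^{-1}t^{-d/\beta}\ \text{ if }|x-y|_\infty\le t^{1/\beta}.$$

Uniformly elliptic diffusions with smooth coefficients satisfy these bounds with $\beta=2$ [Aro68], so they are covered when $d\ge3$. So are isotropic stable processes of index $\beta<d$. We assume neither stationarity nor reversibility, and $\mu$ need not be invariant.

### 1.2. A decomposition of the mean square error

Let $M_\phi(x)$ and $V_\phi(x)$ be the mean and variance of $\phi(x,\cdot)$ under $Q(x,\cdot)$. Define the *risk* of a weight vector by

$$\mathcal R(w)=\sup_{f\in\mathcal D}\ \mathbb E\Big[\Big(\sum_iw_if(X_i)-\mu(f)\Big)^2\Big].$$

Suppose that $(M_\phi-b)/m_\phi\in\mathcal D$ for some constants $b$ and $m_\phi$. Conditioning on $\mathbf X$, as in [RXZ, Section 1.2], gives

$$\mathrm{MSE}(\Phi_W)\le\mathbb E\Big[\sum_iw_i^2V_\phi(X_i)\Big]+m_\phi^2\,\mathcal R(w).\tag{1}$$

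We therefore want a small risk, with weights that remain spread out.

### 1.3. A combinatorial measure of the class

**Definition 1.3** (Hereditary vector discrepancy). *For real $n\ge1$, let*

$$\Delta(n)=\sup_{A\subset E,\ |A|\le n}\ \ \min_{(u_x)_{x\in A}}\ \ \sup_{f\in\mathcal D}\Big|\sum_{x\in A}f(x)u_x\Big|,$$

*where the $u_x$ are unit vectors of a Euclidean space.*

This is the usual semidefinite relaxation of hereditary discrepancy [Mat13, NT15], restricted to sets of at most $n$ points. It is nondecreasing in $n$, and $1\le\Delta(n)\le\sqrt n$.

### 1.4. Theoretical results

We write $K$ for universal constants, and $C,c_1$ for positive constants depending only on $(d,\beta,L)$. Their values may change from line to line.

**Theorem 1.4** (Trajectories). *Under Assumption 1.2, let $X_i=Z_{i\tau}$ for $1\le i\le N$, where $0<\tau\le1$ and $T=N\tau\ge1$. Set*

$$N_*=\min\big(N,\ T^{d/(d-\beta)}\big).$$

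*There are weights $w(\mathbf X)$ in the simplex, depending on $\mathcal D$, $\mu$ and the law of $Z$, such that*

$$\mathcal R(w)\le C\,\frac{\Delta(N_*)^2}{N_*^2},\qquad\mathbb E\Big[\sum_iw_i^2\Big]\le\frac CN.$$

The order of $N_*$ cannot be improved. For $s\in[0,1]$, let $\mathcal D_s$ be the class of measurable $f:\mathbb T^d\to[-1,1]$ such that $|f(x)-f(y)|\le2|x-y|_\infty^s$ for $x\ne y$. Thus $\mathcal D_0$ consists of all measurable functions bounded by one.

**Theorem 1.5** (Sharp rates). *In the setting of Theorem 1.4, take $\mathcal D=\mathcal D_s$ with $0\le s\le1$ and $s<d/2$. Then those weights have risk at most $CN_*^{-1-2s/d}$. Conversely, every estimator of $\mu(f)$ based on $(X_i,f(X_i))_{i\le N}$, linear or not, has mean square error at least $c_1N_*^{-1-2s/d}$ for some $f\in\mathcal D_s$. Here the constants also depend on $s$.*

For Brownian motion on the torus, the plain average of $\cos(2\pi x_1)$ has mean square error of order $1/T$. After reweighting, $N_*=N$ as soon as $\tau\ge N^{-\beta/d}$. An autocorrelation time of up to $N^{\beta/d}$ steps therefore costs only a constant factor in these rates.

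The next theorem shows that the bound in Theorem 1.4 is the minimax error of $N_*$ independent points, in the worst case over the law. It also gives the exact price of keeping the weights close to uniform.

**Theorem 1.6** (Independent samples). *Let $X_1,\dots,X_N$ be i.i.d. with law $\mu$ on a general space $E$, and let $N^{-1/2}\le c\le1$.*

1. *For every $\mu$ there are weights with $\sum_iw_i=1$, $|Nw_i-1|\le c$ and $\mathbb E[w_i\mid X_i]=1/N$ such that*
$$\mathcal R(w)\le K\,\frac{\Delta(c^2N)^2}{c^2N^2}.$$
2. *If $\mathcal D$ is normalized, there is a finitely supported $\mu$ for which all weights with $|Nw_i-1|\le c$ satisfy*
$$\mathcal R(w)\ge\frac1K\,\frac{\Delta(c^2N)^2}{c^2N^2}.$$
3. *If $\mathcal D$ is normalized, there is a finitely supported $\mu$ for which all real weights satisfy $\mathcal R(w)\ge\Delta(N)^2/(KN^2)$. The same bound holds for every equal-weight rule on $N$ points, random or not, chosen in the support of $\mu$.*

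So, in the worst case over $\mu$ and up to universal constants, positive weights do as well as signed ones. They also do at least as well as any quasi-Monte Carlo rule with nodes in the support.

The weights of item 1 make $\Phi_W$ unbiased for every integrable $\phi$, and satisfy $\mathbb E[w_i^2\mid X_i]\le(1+c^2)/N^2$. Hence (1) gives the following.

**Corollary 1.7.** *Assume that $(M_\phi-b)/m_\phi\in\mathcal D$. In the setting of Theorem 1.6, item 1,*

$$\mathrm{MSE}(\Phi_W)\le(1+c^2)\frac{\mu(V_\phi)}N+Km_\phi^2\frac{\Delta(c^2N)^2}{c^2N^2}.$$

*In the setting of Theorem 1.4, if moreover $V_\phi\le v_\phi$,*

$$\mathrm{MSE}(\Phi_W)\le C\Big(\frac{v_\phi}N+m_\phi^2\frac{\Delta(N_*)^2}{N_*^2}\Big).$$

For comparison, the Wasserstein weights of [RXZ] have a proved noise factor of at most $6$, conjectured there to be asymptotically $3/2$.

*Remark 1.8* (Other classes). Known discrepancy bounds can be inserted in both theorems. The constant function is added to each class.

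- For the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one, $\Delta\le\sqrt2$ by Nikolov's theorem [NT15, Theorem 9].
- For indicators of half-spaces of $\mathbb R^d$, $d\ge2$, one has $\Delta(n)^2=O(n^{1-1/d})$ [Mat95].
- For indicators of lower orthants of $\mathbb R^d$, $\Delta(n)$ has order $(\log 2n)^{d-1}$. For the upper bound, decompose the first $d-1$ coordinates dyadically and apply [KRR24, Theorem 1] along the last. For the lower bound, the factorization norm on a grid has order $(\log 2n)^d$ [MNT20], and exceeds $\Delta$ by at most a logarithmic factor [NT15].

### 1.5. Conclusion

For independent samples and bounded observables, one combinatorial function determines the worst-case error of reweighting. For the processes of Assumption 1.2, the effective size is set by the spatial resolution that the path reaches.

Our results are existence results, since the weights come from a minimax theorem. We do not treat diffusions in dimension $d\le2$, or the kinetic Langevin model of [RXZ]. Nor do we address Conjecture 1.11 of [RXZ], which concerns one particular choice of weights.

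### 1.6. Outline of the paper

Section 2 discusses earlier work. Section 3 proves the main estimate, which concerns Gaussian sums of fixed vectors. Section 4 transfers it to conditionally independent samples and proves Theorem 1.6. Section 5 proves Theorems 1.4 and 1.5.

## 2. Comparison with earlier methods

### 2.1. Comparison to discrepancy methods and positive quadrature

The transference principle turns combinatorial discrepancy bounds into quadrature rules, but it chooses the nodes [ABN17]. One can also improve a random sample by thinning it [DFGR19, EJJ26] or by moving a few points [SV26]. This yields star discrepancy $\mathrm{polylog}(N)/N$. There the supremum over test functions is inside the expectation, which is a stronger criterion than $\mathcal R$.

Hayakawa [Hay26] bounds the error of simplex weights on independent nodes, in finite dimension and for kernel classes. Neumayer, Schäfer and Ullrich [NSU26] integrate an $n$-dimensional space exactly with $O(n\log n)$ nodes drawn from an adapted density, with weights in a box around the importance weights. They use the same duality between a box and an $L^1$ norm as we do in (4). For independent samples, the Hölder rate $N^{-1-2s/d}$ is already attained by nearest neighbour control variates [LPSZ25].

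To our knowledge, no two-sided bound with universal constants was known for general classes. Nikolov and Talwar [NT15] bound hereditary vector discrepancy from below by restricted invertibility. Lemma 3.3 is a weighted form of that idea, based on the two-step paving argument for the Feichtinger problem [BCMS19]. Symmetrization with an offset comes from [LRS15].

### 2.2. Comparison to weighted estimators for Markov chains

Azaïs, Delyon and Portier [ADP18] reweight a fixed Markov chain by a kernel density estimate, and beat the Monte Carlo rate for smooth integrands. Schuster and Klebanov [SK21] reweight the proposals of a chain using their transition densities. Our starting weights are of this second kind: they are the balance heuristic of Veach and Guibas [VG95], applied to bridges at several time scales.

The length $T^{-1/(d-2)}$ appears in the Wasserstein asymptotics of the unweighted Brownian occupation measure in high dimension [HMT23]. We have not found the effective size $N_*$ in the literature on reweighting.

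## 3. The Gaussian problem

### 3.1. Useful tools

We use Fan's minimax theorem [Fan53]. If $F(w,p)$ is convex and lower semicontinuous in $w$ on a compact convex set, and affine in $p$ on a convex set, then $\min_w\sup_pF=\sup_p\min_wF$.

To a finitely supported probability $p$ on $\mathcal D$ we attach the *feature map*

$$v(x)=\big(\sqrt{p_f}\,f(x)\big)_{f\in\operatorname{supp}p}.$$

It satisfies $|v|\le1$, and $|\nu(v)|^2=\sum_fp_f\,\nu(f)^2$ for every finite signed measure $\nu$. The following dual formula is standard; see [Mat13].

**Lemma 3.1.** *$\Delta(n)^2$ is the supremum of $\sum_{x\in A}q_x$ over all feature maps $v$, all sets $A$ with $|A|\le n$, and all $q\in(0,\infty)^A$ such that*

$$\operatorname{diag}(q)\preceq\big(\langle v(x),v(x')\rangle\big)_{x,x'\in A}.\tag{2}$$

*Proof.* Fix $A$, and let $\Sigma_p$ be the matrix on the right. If $\Gamma$ is the Gram matrix of the $u_x$, then $\sum_fp_f|\sum_xf(x)u_x|^2=\operatorname{tr}(\Sigma_p\Gamma)$. Here $\Gamma$ ranges over the positive semidefinite matrices with unit diagonal. Exchange $\min_\Gamma$ and $\sup_p$. Semidefinite duality, with $\Gamma=I$ strictly feasible, gives

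$$\min_\Gamma\operatorname{tr}(\Sigma_p\Gamma)=\max\Big\{\sum_xq_x:\ \operatorname{diag}(q)\preceq\Sigma_p\Big\}.$$

Deleting the points where $q_x\le0$ preserves the constraint and does not decrease the sum. ∎

We write $R_J$ for the principal submatrix of $R$ indexed by $J$. The next theorem is the Gram matrix form of [MSS15, Corollary 1.5].

**Theorem 3.2** (Marcus, Spielman, Srivastava). *Let $0\preceq R\preceq bI$, with all diagonal entries at most $\eta$. For each integer $r\ge1$, the indices can be partitioned into $r$ sets $J$ such that $\|R_J\|\le(\sqrt{b/r}+\sqrt\eta)^2$.*

### 3.2. Control on conditional variances by paving

For the rest of this section, fix a feature map $v$, points $y_1,\dots,y_m\in E$ (repetitions are allowed) and $n\ge1$. Let $B$ be the matrix with columns $v_j=v(y_j)$. For $s\in(0,\infty)^m$, set

$$V(s)=B^\top\big(I+B\operatorname{diag}(s)B^\top\big)^{-1}B.$$

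This is the conditional covariance of a Gaussian vector with covariance $B^\top B$ whose coordinates are observed with precisions $s_j$. We have $V(s)\preceq B^\top B$, and $V(s)\preceq V(\sigma)$ whenever $s\ge\sigma$ coordinatewise.

**Lemma 3.3.** *For all $s$ and all $\delta\in(0,1]$,*

$$\sum_{j:\ s_jV_{jj}(s)\ge\delta}V_{jj}(s)\le K\Delta(n)^2\Big(\frac1\delta+\frac mn\Big).$$

*Proof.* Write $V=V(s)$ and $S=\operatorname{diag}(s)$. With $W=BS^{1/2}$,

$$S^{1/2}VS^{1/2}=W^\top(I+WW^\top)^{-1}W\preceq I.$$

On the indices in the sum, the correlation matrix $R=(V_{ij}/\sqrt{V_{ii}V_{jj}})$ therefore satisfies $R\preceq\delta^{-1}I$.

Theorem 3.2 with $r=\lceil100/\delta\rceil$ splits these indices into sets on which $R_J\preceq1.21\,I$. On each of them, apply the theorem again to $1.21\,I-R_J$, with $b=1.21$, $\eta=0.21$ and $r=25$. Since $(0.22+\sqrt{0.21})^2<0.71$, we obtain at most $K/\delta$ sets on which $R_J\succeq\frac12I$. Splitting further gives at most $K/\delta+2m/n$ such sets, each of size at most $n$.

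On each of these sets,

$$\tfrac12\operatorname{diag}(V_{jj})_{j\in J}\preceq V_J\preceq(B^\top B)_J.$$

The left side is positive definite, so the points $(y_j)_{j\in J}$ are distinct. Lemma 3.1 gives $\sum_{j\in J}V_{jj}\le2\Delta(n)^2$. ∎

### 3.3. Cancelling a Gaussian sum with bounded coefficients

**Proposition 3.4.** *Let $g_1,\dots,g_m$ be independent standard Gaussian variables. Let $(a_j)$ be a nonnegative random vector, independent of $g$, with $\mathbb E[a_j^{16}]\le1$ for each $j$. Then for $0<c\le1$,*

$$\mathbb E\min_{x\in[-c,c]^m}\Big|\sum_j(a_jg_j-x_j)v_j\Big|^2\le K\Delta(n)^2\Big(\frac1{c^2}+\frac mn\Big).$$

The $a_j$ may depend on one another in any way. This is what allows the application to trajectories.

We replace the constraint on $x$ by a smooth saturation and integrate by parts, which produces the conditional variances of Lemma 3.3. A nearly saturated coordinate has a very small precision, so that lemma alone is too weak. But each coordinate is rarely saturated, and independent copies turn this rarity into the missing factor.

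*Proof.* **Step 1: integration by parts.** Let

$$\psi(y)=\operatorname{sign}(y)\big(1-(1+|y|)^{-1/2}\big),\qquad\psi'(y)=\tfrac12(1+|y|)^{-3/2}.$$

Put $\xi=\sum_ja_jg_jv_j$. For deterministic $\lambda\in(0,\infty)^m$, let $z$ solve

$$z+\sum_jx_jv_j=\xi,\qquad x_j=c\,\psi(u_j/\lambda_j),\qquad u_j=\langle z,v_j\rangle.$$

The left side is the gradient of a strongly convex $C^2$ function of $z$. So $z$ exists, is unique, and is continuous in $\lambda$ and $C^1$ in $\xi$. Since $|x_j|\le c$, it suffices to bound $\mathbb E|z|^2$.

Taking the scalar product with $z$ gives $|z|^2+\sum_ju_jx_j=\sum_ja_jg_ju_j$. As $u_jx_j\ge0$, we have $|z|\le|\xi|$. Implicit differentiation gives $\partial u_j/\partial g_j=a_jV_{jj}(s)$, where $s_j=(c/\lambda_j)\psi'(u_j/\lambda_j)$. Given $a$, this derivative is bounded, and Gaussian integration by parts yields

$$\mathbb E|z|^2+\sum_j\mathbb E[u_jx_j]=\sum_j\mathbb E\big[a_j^2V_{jj}(s)\big].\tag{3}$$

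**Step 2: choice of the scales.** Fix $\eta>0$. The map $\lambda\mapsto(\eta+\mathbb E|u_j|)_j$ sends $[\eta,\eta+\mathbb E|\xi|]^m$ continuously into itself. By Brouwer's theorem, we may assume that $\lambda_j=\eta+\mathbb E|u_j|$ for all $j$.

Since $\psi(1/2)>1/6$, we have $y\psi(y)\ge(|y|-1/2)/6$ for all $y$. Therefore

$$\mathbb E[u_jx_j]\ge\frac{c\lambda_j}{12}-\frac{c\eta}6.$$

Define

$$t_j=1+\frac{|u_j|}{\lambda_j}+a_j^{16},\qquad\sigma_j=\frac c{2\lambda_j}\,t_j^{-3/2}.$$

Then $\mathbb Et_j\le3$, $a_j^2\le t_j^{1/8}$ and $\sigma_j\le s_j$. In particular, we may bound $V(s)$ by $V(\sigma)$ in (3).

Call $j$ *heavy* if $a_j^2V_{jj}(\sigma)>c\lambda_jt_j/36$. The event that $j$ is not heavy contributes at most $c\lambda_j/12$ to the right side of (3), and this is absorbed by the left side. Let $H_k$ be the set of heavy $j$ with $2^k\le t_j<2^{k+1}$. We obtain

$$\mathbb E|z|^2\le\frac{cm\eta}6+\sum_{k\ge0}2^{(k+1)/8}\ \mathbb E\sum_{j\in H_k}V_{jj}(\sigma).$$

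Moreover, every $j\in H_k$ satisfies

$$\sigma_jV_{jj}(\sigma)\ge\frac{c^2}{72}\,t_j^{-5/8}\ge\delta_k:=\frac{c^2}{72}\,2^{-5(k+1)/8}.$$

**Step 3: independent copies.** Fix $k$ and take $r=\lceil2^k/6\rceil$ independent copies of $(a,g)$, indexed by superscripts. We use the same $\lambda$ for all of them. Set

$$\widetilde H^i=\{j\in H_k^i:\ t_j^{i'}<2^k\text{ for all }i'\ne i\},\qquad\sigma_j^*=\min_i\sigma_j^i.$$

The sets $\widetilde H^i$ are disjoint. For $j\in\widetilde H^i$ we have $\sigma^*_j=\sigma^i_j$ and $V_{jj}(\sigma^*)\ge V_{jj}(\sigma^i)$, so $\sigma_j^*V_{jj}(\sigma^*)\ge\delta_k$. One application of Lemma 3.3, to $\sigma^*$, gives

$$\sum_{i=1}^r\sum_{j\in\widetilde H^i}V_{jj}(\sigma^i)\le K\Delta(n)^2\Big(\frac1{\delta_k}+\frac mn\Big).$$

By Markov's inequality, $\mathbb P(t_j\ge2^k)\le3\cdot2^{-k}$. Given the $i$-th copy, an element of $H_k^i$ thus belongs to $\widetilde H^i$ with probability at least $1-3(r-1)2^{-k}\ge1/2$. Taking expectations,

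$$\mathbb E\sum_{j\in H_k}V_{jj}(\sigma)\le\frac{2K}r\,\Delta(n)^2\Big(\frac1{\delta_k}+\frac mn\Big).$$

The $k$-th term of the series in Step 2 is therefore at most $K2^{-k/4}\Delta(n)^2(c^{-2}+m/n)$. Sum over $k$ and let $\eta\to0$. ∎

## 4. Independent and conditionally independent samples

### 4.1. An empirical process with an offset

**Definition 4.1** ($M$-regular samples). *Let $M\ge1$. A finite sample $(X_i)$ is $M$-regular if, given some $\sigma$-field $\mathcal G$, the $X_i$ are independent with jointly measurable densities $b_i$ with respect to $\mu$, and the random intensity $G=\sum_ib_i$ satisfies*

$$\mathbb E\big[(M/G(y))^{16}\big]\le1\qquad\text{for all }y\in E.$$

An i.i.d. sample of size $M$ is $M$-regular. We write $a=M/G$ and $f_z=\langle z,v\rangle$.

We need three elementary facts. The first is duality:

$$\min_{|x_j|\le c}\Big|\xi-\sum_jx_jv_j\Big|=\sup_{|z|\le1}\Big[\langle z,\xi\rangle-c\sum_j|\langle z,v_j\rangle|\Big].\tag{4}$$

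The second is that, for positively homogeneous $H$,

$$\tfrac12\Big(\sup_{|z|\le1}H(z)\Big)^2=\sup_z\big[H(z)-\tfrac12|z|^2\big].\tag{5}$$

The third is the contraction principle [LT91], with an arbitrary offset $\rho$. If $\ell_i$ is $L_i$-Lipschitz and the $\varepsilon_i$ are independent fair signs, then

$$\mathbb E\sup_z\Big[\sum_i\varepsilon_i\ell_i(t_i(z))-\rho(z)\Big]\le\mathbb E\sup_z\Big[\sum_i\varepsilon_iL_it_i(z)-\rho(z)\Big].\tag{6}$$

To prove (6), treat one sign at a time, with the other terms included in $\rho$. Twice the expectation is then $\sup_{z,z'}[\ell_i(t_i(z))-\ell_i(t_i(z'))-\rho(z)-\rho(z')]$. Bound the difference by $L_i|t_i(z)-t_i(z')|$, and drop the absolute value by symmetry in $z,z'$.

**Proposition 4.2.** *Let $(X_i)$ be $M$-regular, let $0<\kappa\le1$, and let $\ell:\mathbb R\to\mathbb R$ be positively homogeneous and $2$-Lipschitz. For every feature map and every $n\ge1$, the variable*

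$$S=\sup_{|z|\le1}\Big[\sum_ia(X_i)\,\ell(f_z(X_i))-M\mu(\ell\circ f_z)-\kappa M\mu(|f_z|)\Big]$$

*satisfies $\mathbb E[S^2]\le K\Delta(n)^2(\kappa^{-2}+M/n)$.*

*Proof.* **Step 1: reduction to a Poisson sum.** Let $\rho(z)=\kappa M\mu(|f_z|)+|z|^2/2$, and let $J(\xi)=\sup_z[\langle z,\xi\rangle-\rho(z)]$, a convex function.

We work conditionally on $\mathcal G$. The sum in $S$ has mean $M\mu(\ell\circ f_z)$. By (5), symmetrization and (6),

$$\tfrac12\mathbb E[S^2]\le\mathbb E\sup_z\Big[2\sum_i\varepsilon_ia(X_i)\ell(f_z(X_i))-\rho(z)\Big]\le\mathbb EJ\Big(4\sum_i\varepsilon_ia(X_i)v(X_i)\Big).$$

Let $\bar a=\max(a,1)$. We modify the last sum in four ways, applying Jensen's inequality each time.

1. Keep each $X_i$ with probability $\min(1,a(X_i))$. Let $\zeta_i=\varepsilon_i\bar a(X_i)v(X_i)$ if it is kept, and $\zeta_i=0$ otherwise. Averaging over this choice recovers the original term. The kept points have intensity $\min(G,M)\mu$.
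2. Replace each $\zeta_i$ by the sum of a Poisson$(1)$ number of independent copies, the first being $\zeta_i$ itself. Given the $\zeta_i$, the new sum has mean $(1-e^{-1})\sum_i\zeta_i$. It is a randomly signed sum over a Poisson process of intensity $\min(G,M)\mu$.
3. Add independent signed points to raise the intensity to $M\mu$.
4. Replace each sign by $\sqrt{\pi/2}\,g_j$, where $g_j$ is a standard Gaussian variable with that sign.

For a centred $\xi$, the quantity $\mathbb EJ(t\xi)$ is nondecreasing in $t\ge0$. Since $4(1-e^{-1})^{-1}\sqrt{\pi/2}<8$, we get

$$\tfrac12\mathbb E[S^2]\le\mathbb EJ(\xi),\qquad\xi=8\sum_{y_j\in\Pi}g_j\,\bar a(y_j)v(y_j).$$

Given $\mathcal G$, the process $\Pi$ is Poisson with the deterministic intensity $M\mu$. It is therefore independent of $\mathcal G$.

**Step 2: comparison of the offsets.** Let

$$U=\sup_{|z|\le1}\Big[\sum_{y_j\in\Pi}|f_z(y_j)|-3M\mu(|f_z|)\Big].$$

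By Jensen's inequality, replacing $M\mu(|f_z|)$ by the sum over an independent copy $\Pi'$ can only increase $\mathbb E[U^2]$. The superposition of $\Pi$ and $\Pi'$ is a Poisson process $(y_j')$ of intensity $2M\mu$. Membership in $\Pi$ is given by independent fair signs $\varepsilon_j$, and the bracket becomes $\sum_j(2\varepsilon_j-1)|f_z(y_j')|$.

Apply (5), (6) and the Gaussian replacement, noting that $2\sqrt{\pi/2}<3$. This gives

$$\mathbb E[U^2]\le\mathbb E\Big(\sup_{|z|\le1}\sum_j\big[3g_jf_z(y_j')-|f_z(y_j')|\big]\Big)^2.$$

By (4) and Proposition 3.4 with $c=1/3$, we get $\mathbb E[U^2]\le K\Delta(n)^2(1+M/n)$.

**Step 3: conclusion.** By (5) and (4),

$$\sqrt{2J(\xi)}\le\min_{|x_j|\le\kappa/3}\Big|\xi-\sum_{y_j\in\Pi}x_jv(y_j)\Big|+\frac\kappa3\,U.$$

Given $\Pi$, the multipliers $a_j=\bar a(y_j)/2$ satisfy the hypothesis of Proposition 3.4. Apply it with $c=\kappa/48$, and use $\mathbb E|\Pi|=M$. ∎

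### 4.2. Weights for regular samples

**Theorem 4.3.** *For an $M$-regular sample there are weights in the simplex, measurable with respect to $\mathcal G$ and the sample, such that*

$$\mathcal R(w)\le K\frac{\Delta(M)^2}{M^2},\qquad\mathbb E\Big[\sum_iw_i^2\Big]\le\frac KM.$$

*Proof.* Let $\mathcal W$ be the set of weights with this measurability and with $0\le w_i\le2/G(X_i)$. Its elements satisfy

$$\mathbb E\sum_iw_i^2\le4\int\mathbb E[1/G]\,d\mu\le\frac4M.$$

So $\mathcal W$ is convex, closed and bounded in $L^2$, hence weakly compact.

Fix $p$. By (4), the minimum of $M|\sum_iw_iv(X_i)-\mu(v)|$ over these weights is the variable $S$ of Proposition 4.2, with $\ell(t)=t-|t|$ and $\kappa=1$. The minimizer of least Euclidean norm is measurable. Taking $n=M$, it satisfies

$$\sum_fp_f\,\mathbb E\Big(\sum_iw_if(X_i)-\mu(f)\Big)^2\le K\frac{\Delta(M)^2}{M^2}.$$

The left side is convex and weakly lower semicontinuous in $w$, and affine in $p$. The minimax theorem gives a single $w\in\mathcal W$ with $\mathcal R(w)\le K\Delta(M)^2/M^2$.

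Let $\Lambda=\sum_iw_i$. Since $1\in\mathcal D$, we have $\mathbb E(\Lambda-1)^2\le\mathcal R(w)$. Let $w'=w/\Lambda$, with uniform weights if $\Lambda=0$. Then $\sum_i|w_i'-w_i|=|\Lambda-1|$, so $\mathcal R(w')\le4\mathcal R(w)$. Finally, using $\Delta(M)^2\le M$,

$$\mathbb E\sum_i(w_i')^2\le4\,\mathbb E\sum_iw_i^2+\mathbb P(\Lambda<\tfrac12)\le\frac{16}M+4\mathcal R(w)\le\frac KM.\qquad∎$$

### 4.3. Proof of Theorem 1.6, upper bound

The case $N=1$ is trivial. The constraints of item 1 define a weakly compact convex subset of $L^2$. As above, it suffices to find, for each $p$, admissible weights with

$$\mathbb E\Big|N\sum_iw_iv(X_i)-N\mu(v)\Big|^2\le K\,\Delta(c^2N)^2/c^2.\tag{7}$$

At the cost of a factor $2$, we may assume that $p$ gives mass at least $1/2$ to the function $1$.

Take disjoint index sets $I_1,I_2$ of size $M=\lfloor N/2\rfloor$, and an independent copy $\mathbf X'$ of the sample. Set

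$$\xi=\sum_{i\in I_1}\big(v(X_i)-v(X_i')\big).$$

Let $x\in[-c/2,c/2]^{I_2}$ be the least-norm minimizer of $|e|$, where $e=\xi-\sum_{j\in I_2}x_jv(X_j)$. It is an odd function of $\xi$.

By (4), $|e|$ is at most the sum of three variables $S$ from Proposition 4.2, all with $\kappa=c/6$. They correspond to $\ell(t)=t$ on $(X_i)_{I_1}$, to $\ell(t)=-t$ on $(X'_i)_{I_1}$, and to $\ell(t)=-c|t|/2$ on $(X_j)_{I_2}$. Indeed, the terms involving $\mu$ cancel when the three brackets are added. With $n=c^2N$, we obtain

$$\mathbb E|e|^2\le K\Delta(c^2N)^2/c^2.$$

The coordinate of $\xi$ attached to the function $1$ vanishes, so $|\sum_jx_j|\le\sqrt2\,|e|$. Subtract from each $x_j$ the mean of the $x_j$. The resulting vector $\tilde x$ lies in $[-c,c]^{I_2}$, has sum zero and is odd in $\xi$. Since $|v|\le1$, its residual $\tilde e$ has norm at most $(1+\sqrt2)|e|$.

Set $w_j=(1-\mathbb E[\tilde x_j\mid\mathbf X])/N$ for $j\in I_2$. Define the weights on $I_1$ by exchanging the roles of the two sets, and give weight $1/N$ to the remaining index if $N$ is odd. These weights sum to one and satisfy $|Nw_j-1|\le c$. Since $\xi$ is symmetric and independent of $(X_j)_{I_2}$, we have $\mathbb E[w_j\mid X_j]=1/N$ on $I_2$, and likewise on $I_1$.

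The vector in (7) is the sum of $\mathbb E[\tilde e\mid\mathbf X]$, its counterpart with the sets exchanged, and at most one term of norm at most $2$. This proves (7). ∎

### 4.4. Proof of Theorem 1.6, lower bounds

For each $n\ge1$ there is a solution of (2) on points $x_1,\dots,x_k$ such that

$$1\le k-1\le n,\qquad\sum_{j<k}q_j\ge\Delta(n)^2/64.$$

If $\Delta(n)^2>2$, Lemma 3.1 gives a solution with $\sum_jq_j>\Delta(n)^2/2>1$. Each $q_j$ is at most $1$, so $k\ge2$, and we let $q_k$ be the smallest. If $\Delta(n)^2\le2$, take $f,x,x'$ from the normalization and $p=(\delta_f+\delta_1)/2$. The Gram matrix on $\{x,x'\}$ has determinant at least $1/16$ and trace at most $2$, so $q_1=q_2=1/32$ works.

Let $\mu$ give mass $\pi<1/n$ to each $x_j$ with $j<k$, and the remaining mass to $x_k$. Let $N_j$ be the number of sample points at $x_j$, and $W_j$ their total weight. By (2),

$$\mathcal R(w)\ge\mathbb E\Big|\sum_{j\le k}\big(W_j-\mu(\{x_j\})\big)v(x_j)\Big|^2\ge\sum_{j<k}q_j\,\mathbb E(W_j-\pi)^2.$$

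For item 3, take $n=N$ and $\pi=1/(2N)$. With probability at least $1/2$ we have $N_j=0$, and then $W_j=0$. For an equal-weight rule, $NW_j$ is an integer, so $|W_j-\pi|\ge\pi$ always. In both cases $\mathbb E(W_j-\pi)^2\ge1/(8N^2)$.

Item 2 follows from item 3 when $c>1/4$. For $c\le1/4$, take $n=c^2N$ and $\pi=1/(16n)$, so that $c\sqrt{N\pi}=1/4$. Since $|NW_j-N_j|\le cN_j$,

$$\|NW_j-N\pi\|_{L^2}\ge\|N_j-N\pi\|_{L^2}-c\|N_j\|_{L^2}\ge\sqrt{N\pi}\,\big(\sqrt{1-\pi}-c-c\sqrt{N\pi}\big).$$

The last bracket exceeds $0.46$. Hence $\mathbb E(W_j-\pi)^2\ge1/(80c^2N^2)$. ∎

## 5. Trajectories

### 5.1. Strategy of proof

Cut the path into blocks of time. Given the endpoints of the blocks, their midpoints are independent, so Theorem 4.3 applies once we control the intensity $G$. Blocks of a single length leave holes where $G$ is very small. We fill these holes by using longer blocks on other stretches of the path.

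Let $\alpha=d/\beta-1>0$, so that $N_*=T/\max(\tau,T^{-1/\alpha})$. Note that $N_*\ge T$. We may assume that $T$ exceeds a large constant depending on $(d,\beta,L)$. Otherwise $N_*$ is bounded, and uniform weights satisfy Theorem 1.4. By the Chapman–Kolmogorov equation, $L^{-1}\le p_t\le L$ for all $t\ge1$, and $\sup p_{2t}\le\sup p_t$ for all $t$.

Let $\tau_0$ be the smallest multiple of $\tau$ that is at least $T^{-1/\alpha}$. Then

$$\tau_0<2,\qquad T\tau_0^\alpha\ge1,\qquad N_*/2\le T/\tau_0\le N_*.$$

Put $\tau_k=2^k\tau_0$, and let $k^*$ be the first index with $\tau_{k^*}\ge1$. A *window* is a time interval of length $4\tau_{k^*}\in[4,8)$.

Starting from time $0$, lay out consecutive windows. For each $k=0,\dots,k^*$ in turn, we use

$$n_k=\lfloor\theta T2^{-k\alpha/2}\rfloor,\qquad\theta=(1-2^{-\alpha/2})/16,$$

windows, said to be of *level* $k$. Their total length is at most $T/2$. Since $2^{k^*}\le2T^{1/\alpha}$ and $T$ is large, $n_k\ge\frac12\theta T2^{-k\alpha/2}$ for all $k\le k^*$.

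Cut each window of level $k$ into *blocks* of length $2\tau_k$. Let $\mathcal G$ be generated by the positions of $Z$ at all block endpoints. Given $\mathcal G$, the positions at the block midpoints are independent. For a block of level $k$ with endpoint positions $x,x'$, the midpoint has Lebesgue density

$$y\longmapsto\frac{p_{\tau_k}(x,y)\,p_{\tau_k}(y,x')}{p_{2\tau_k}(x,x')}.\tag{8}$$

Let $G$ be the sum of the corresponding densities with respect to $\mu$.

### 5.2. Control on the intensity by hitting estimates

**Lemma 5.1.** *For every initial law and every $y\in\mathbb T^d$, one has $\mathbb E[(N_*/G(y))^{16}]\le C$.*

*Proof.* Fix $k<k^*$. Let $O$ be the ball of centre $y$ and radius $\tau_k^{1/\beta}/2$. Its volume is $\tau_k^{1+\alpha}$. Call a block of level $k$ *good* if both its endpoint positions lie in $O$. By (8), a good block contributes at least $L^{-4}\tau_k^{-1-\alpha}$ to $G(y)$.

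**Step 1: one window.** Condition on the past at the start of a window of level $k$, and let $\nu$ be the number of good blocks in its second half. That half contains between $1/\tau_k$ and $2/\tau_k$ blocks.

Each of these blocks starts at least one time unit into the window. So it starts in $O$ with probability at least $L^{-1}\tau_k^{1+\alpha}$. Given this, it ends in $O$ with probability at least $L^{-1}2^{-1-\alpha}$. Hence $\mathbb E\nu\ge c_1\tau_k^\alpha$.

Given the path up to the end of a good block, the expected number of later good blocks in the window is at most

$$L\tau_k^{1+\alpha}\sum_{1\le j\le2/\tau_k}\big(1+(2j\tau_k)^{-1-\alpha}\big)\le C,$$

because $\alpha>0$. Thus $\mathbb E[\nu^2]\le C\,\mathbb E\nu$, and

$$\mathbb P(\nu\ge1)\ge\frac{(\mathbb E\nu)^2}{\mathbb E[\nu^2]}\ge c_1\tau_k^\alpha.$$

**Step 2: one level.** The number of good blocks of level $k$ therefore stochastically dominates a binomial variable with mean

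$$m_k=c_1n_k\tau_k^\alpha\ge c_12^{k\alpha/2}.$$

By Chernoff's bound, it is at least $m_k/2$ outside an event of probability at most $e^{-m_k/8}$. Outside that event,

$$G(y)\ge c_1n_k/\tau_k\ge c_1N_*2^{-k(1+\alpha/2)}.\tag{9}$$

**Step 3: conclusion.** At level $k^*$, the density (8) is at least $L^{-3}$ everywhere, so (9) holds surely for $k=k^*$. Considering the first level at which (9) holds, we find

$$\mathbb E\big[(N_*/G(y))^{16}\big]\le C\Big(1+\sum_{k\ge1}2^{16k(1+\alpha/2)}\exp\big(-c_12^{(k-1)\alpha/2}\big)\Big)\le C.\qquad∎$$

### 5.3. End of the proof of Theorem 1.4

By Lemma 5.1, the midpoints form an $M$-regular sample with $M=N_*/C$, where $C\ge1$. Here $M\ge1$ because $T$ is large. Theorem 4.3 gives simplex weights with

$$\mathcal R(w)\le C\Delta(N_*)^2/N_*^2,\qquad\mathbb E\sum_iw_i^2\le C/N_*.$$

They use only the positions at multiples of $\tau_0$ in $[0,T/2]$.

Apply this construction to each shifted process $(Z_{j\tau+t})_{t\ge0}$, for $1\le j\le\tau_0/\tau$. All the times involved belong to $\{\tau,2\tau,\dots,N\tau\}$, and different shifts use disjoint sets of times.

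Average the resulting weight vectors. By convexity, the bound on the risk is preserved. Because the supports are disjoint, the expected sum of squares is at most $C\tau/(\tau_0N_*)\le C/N$. ∎

*Remark 5.2* (Explicit weights for bounded observables). For $\mathcal D_0$ no minimax argument is needed. Given $\mathcal G$, the sum $\sum_if(X_i)/G(X_i)$ over the midpoints has mean $\mu(f)$ and variance at most $\int f^2G^{-1}d\mu$. By Lemma 5.1, its mean square error is at most $C\mu(f^2)/N_*$ for every $f\in L^2(\mu)$.

### 5.4. Proof of Theorem 1.5

*Upper bound.* Among any $k\ge2$ points of $\mathbb T^d$, two are within distance $Ck^{-1/d}$. Given at most $n$ points, repeatedly remove a closest pair. Give the two points of each pair opposite unit vectors, using orthogonal directions for different pairs and for a possible last point. Since $2s<d$,

$$\Delta(n)^2\le1+C\sum_{k\le n}k^{-2s/d}\le Cn^{1-2s/d}.$$

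Now apply Theorem 1.4.

*Lower bound.* Divide the torus into cubes of side $r$, where $1/r$ is an integer. Call a cube *visited* if it contains some $X_i$.

For a cube $A$, let $A^+$ be its $r/2$-neighbourhood. Starting in $A$, the process lies in $A^+$ at each time $t\le r^\beta$ with probability at least $1/L$. The Markov property at the first sampling time in $A$ gives

$$\int_0^{T+1}\mathbb P(Z_t\in A^+)\,dt\ge\frac{r^\beta}L\,\mathbb P(A\text{ is visited}).$$

Each point lies in at most $3^d$ of the sets $A^+$. The expected number of visited cubes is therefore at most

$$\min\big(N,\ 2\cdot3^dLTr^{-\beta}\big).$$

We can thus choose $r$ with $r^{-d}\le CN_*$ so that, on average, at least half of the cubes are unvisited.

We finish with Bakhvalov's argument [Bak59]. On each cube $A$, set

$$f(x)=\varepsilon_A\,r^{s-1}\operatorname{dist}(x,\partial A),$$

where the $\varepsilon_A$ are independent fair signs, independent of $Z$. This function is $r^{s-1}$-Lipschitz and bounded by $r^s/2$, so it belongs to $\mathcal D_s$. Each cube contributes at least $c_1r^{s+d}$ in absolute value to $\mu(f)$.

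Given the data, the signs of the unvisited cubes are still independent and fair. Averaged over the signs, the mean square error of any estimator is therefore at least

$$\tfrac12r^{-d}\big(c_1r^{s+d}\big)^2\ge c_1N_*^{-1-2s/d}.\qquad∎$$
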